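# The critical parameter of inertial proximal schemes for strongly subregular mappings

Claude

*Autonomous unpublished manuscript*

**Keywords:** Set-valued mapping; Strong subregularity; Inertial proximal method; Projection constant; Superreflexivity

**Abstract.** Let $X$ be a real Banach space of dimension at least two, and let $T:X\rightrightarrows X$ be strongly metrically subregular at a zero with constant $\kappa$. The classical convergence condition for the proximal method with parameter $\lambda$ is $\kappa\lambda<1/2$. We determine how far inertia can raise this bound when each proximal center may be any affine combination of the previous iterates, with coefficients that may depend on them. The critical value is $1/h(X)$, where $h(X)$ is the supremum of the projection constants of closed hyperplanes in closed subspaces of $X$. Below this value, an explicit rule makes every sequence that stays in the neighborhood of subregularity converge strongly. Above it, there is a mapping whose proximal steps are all solvable, together with starting points arbitrarily near its zero from which no choice of coefficients gives convergence. The critical value equals $1$ exactly in Hilbert spaces and in planes. Strictly between $1/2$ and the critical value, a rate independent of the mapping and of the sequence is attainable if and only if $X$ is superreflexive.

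## 1. Introduction

In [10], Geoffroy took the inertial proximal method of Alvarez and Attouch [1] out of the monotone setting. To solve $T(x)\ni0$ in a Banach space $X$, he used an iteration whose exact form is

$$\lambda_n(x_{n+1}-x_n)-\lambda_n\mu_n(x_n-x_{n-1})+T(x_{n+1})\ni0. \tag{1.1}$$

If $T$ is strongly metrically subregular at a solution $\bar x$, every sequence satisfying (1.1) and staying near $\bar x$ converges to it [10, Proposition 3.2]. This result assumes $\lambda_n\to0$. The regularization therefore vanishes in the limit, and the proof treats the inertial term as an error.

Without inertia, the parameters need not tend to zero. Aragón Artacho, Dontchev and Geoffroy [4] showed that $\kappa\sup_n\lambda_n<1/2$ suffices, where $\kappa$ is the constant of subregularity. The mapping $T=-I/\kappa$ shows that $1/2$ is sharp for their method. This suggests a question: *how large a fixed parameter can inertia make admissible?*

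To cover all forms of inertia at once, we start from a single point $x_0$ and consider

$$\lambda_n(x_{n+1}-z_n)+T(x_{n+1})\ni0,\qquad z_n=x_n+\sum_{j=1}^{n}\mu_{n,j}(x_j-x_{j-1}),\qquad n\ge0. \tag{1.2}$$

The real coefficients $\mu_{n,j}$ may depend on the computed iterates, as the inertial coefficient may in [1]. Thus the *center* $z_n$ is an arbitrary point of

$$A_n:=\operatorname{aff}\{x_0,\dots,x_n\}.$$

The scheme includes (1.1) started at rest. It also includes the relaxed, anchored and Anderson-accelerated [3] proximal methods.

In a Hilbert space, strong subregularity gives the weak Minty inequality $\langle y,x-\bar x\rangle\ge-\kappa\|y\|^2$ for $y\in T(x)$ and $x$ near $\bar x$. Under conditions of this kind, relaxation is known to allow $\kappa\lambda<1$; see Combettes and Pennanen [7] and Evens, Pas, Latafat and Patrinos [8]. These arguments rely on the inner product. Adaptive affine combinations have recently been analyzed for monotone operators in Hilbert spaces [14]. In normed spaces, optimal anchored iterations for Lipschitz maps are determined in [6], but for expansive maps they do not force the residual to zero. We know of no earlier determination of the admissible range of (1.2) in a general Banach space.

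We prove that the critical value of $\kappa\lambda$ is $1/h(X)$, where $h(X)\in[1,2]$ is the projection constant of Definition 2.2. Below this value, a rule that does not use $\bar x$ makes every sequence staying in the neighborhood of subregularity converge (Theorem 3.2). Above it, all choices of coefficients fail for a single mapping and suitable starting points (Theorem 3.3). Classical results on projections then give the following values, where $\Lambda_p$ is Franchetti's constant (2.3).

| Space | Critical value of $\kappa\lambda$ |
|---|---|
| Hilbert spaces and planes, and no others | $1$ |
| Any space of finite dimension $d\ge2$ | at least $d/(2d-2)$ |
| $\ell_1^d$ and $\ell_\infty^d$ | $d/(2d-2)$ |
| $\ell_p$ and $L_p[0,1]$, $1<p<\infty$ | $1/\Lambda_p$ |
| $c_0$, $\ell_1$, $L_1[0,1]$, $C[0,1]$ | $1/2$ |

So the Hilbert space range extends to no other space of dimension at least three. In the spaces of the last row, no form of inertia raises the bound of [4].

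Subregularity does not imply that the proximal steps are solvable. As in [10, Proposition 3.2], our positive results concern the sequences that exist. We do not settle the borderline case $\kappa\lambda h(X)=1$ in general.

In what follows, $X$ is a real Banach space with $\dim X\ge2$. We write $\mathbb B_r(x)$ for the closed ball with center $x$ and radius $r$, and $d(x,C)$ for the distance from $x$ to $C$, with $d(x,\emptyset)=\infty$.

Section 2 collects the background. Section 3 establishes the critical value and studies rates of convergence. Section 4 allows computational errors and perturbations of $T$.

## 2. Subregularity and projection constants

**Definition 2.1.** A mapping $T:X\rightrightarrows X$ is strongly metrically subregular at $\bar x$ for $0$, with constant $\kappa>0$ and neighborhood $U$ of $\bar x$, if $0\in T(\bar x)$ and

$$\|x-\bar x\|\le\kappa\, d(0,T(x))\quad\text{for all }x\in U. \tag{2.1}$$

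For $\bar x=0$ and $U=X$, the largest such mapping is

$$T_\kappa(x)=\{y\in X:\|x\|\le\kappa\|y\|\}. \tag{2.2}$$

Its inverse $y\mapsto\mathbb B_{\kappa\|y\|}(0)$ is Lipschitz continuous with constant $\kappa$. Hence $T_\kappa$ also belongs to the smaller class considered in [10, Proposition 3.5].

**Definition 2.2.** For closed subspaces $Y\subset F\subset X$ with $\dim F/Y=1$, let $\pi(Y,F)$ be the infimum of the norms of the linear projections of $F$ onto $Y$. We denote by $h(X)$ the supremum of $\pi(Y,F)$ over all such pairs.

Clearly $h(X)\ge1$, and Riesz's lemma gives $h(X)\le2$. The connection of such constants with intersections of balls and with Chebyshev radii is classical; see Grünbaum [11] and Amir and Franchetti [2]. We use it in the following form.

**Lemma 2.3.** *Let $A$ be a nonempty closed affine subspace of $X$, let $\bar x\in X$, and let $c>h(X)$. There is $u\in A$ such that*

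$$\|x-u\|\le c\|x-\bar x\|\quad\text{for all }x\in A.$$

**Proof.** If $\bar x\in A$, take $u=\bar x$. Otherwise translate so that $\bar x=0$. Then $Y=A-A$ is a closed hyperplane of the closed subspace $F=\operatorname{span}A$. Let $P$ project $F$ onto $Y$ with $\|P\|\le c$. The point $u=x-Px$ is the same for all $x\in A$ and belongs to $A$. Moreover, $\|x-u\|=\|Px\|\le c\|x\|$. □

Let $1<p<\infty$ and $p'=p/(p-1)$. Franchetti [9] proved that the operator $x\mapsto x-\int_0^1x$ on $L_p[0,1]$ has norm

$$\Lambda_p=\max_{0\le t\le1}\big(t^{p-1}+(1-t)^{p-1}\big)^{1/p}\big(t^{p'-1}+(1-t)^{p'-1}\big)^{1/p'}. \tag{2.3}$$

By interpolation, $\Lambda_p\le2^{|1-2/p|}<2$. The next proposition expresses known facts in terms of $h$.

**Proposition 2.4.**

(i) *$h(X)=1$ if and only if $X$ is a Hilbert space or $\dim X=2$.*

(ii) *If $\dim X=d$, then $h(X)\le2-2/d$, with equality for $\ell_1^d$ and $\ell_\infty^d$. Consequently $h=2$ for $c_0$, $\ell_1$, $L_1[0,1]$ and $C[0,1]$.*

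(iii) *$h(\ell_p)=h(L_p[0,1])=\Lambda_p$ for $1<p<\infty$.*

**Proof.** (i) Sufficiency follows from orthogonal projection and from the Hahn–Banach theorem, respectively. Conversely, suppose $h(X)=1$ and $\dim X\ge3$. In each three-dimensional subspace, every plane is the range of a projection of norm one. By Kakutani's theorem [15], such a subspace is Euclidean. Hence $X$ satisfies the parallelogram law.

(ii) Bohnenblust [5] proved that $\pi(Y,F)\le2-2/\dim F$ when $F$ is finite-dimensional. Now consider a projection of $\ell_p^d$, $1\le p\le\infty$, onto $\{x:\sum x_i=0\}$. Averaging it over the permutations of the coordinates does not increase its norm, and produces the projection $P_d$ that subtracts the mean. Thus $P_d$ has minimal norm. For $p=1$ and $p=\infty$ this norm is $2-2/d$. Each of the four infinite-dimensional spaces contains every $\ell_1^d$ or every $\ell_\infty^d$ isometrically.

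(iii) Both spaces contain every $\ell_p^d$, and the density of step functions gives $\sup_d\|P_d\|=\Lambda_p$. Hence $h\ge\Lambda_p$.

For the reverse inequality, let $Y\subset F$ be as in Definition 2.2. By reflexivity there is $u\in F$ with $\|u\|=d(u,Y)=1$. The unique norming functional $f$ of $u$ vanishes on $Y$, so $Px=x-f(x)u$ projects $F$ onto $Y$. Off the support of $u$, the operator $P$ is the identity. On that support, the isometry $x\mapsto x/u$ turns $P$ into subtraction of the expectation for the probability density $|u|^p$. Every real random variable has a copy on $[0,1]$, so $\|P\|\le\Lambda_p$. □

We also need two classical facts on superreflexivity, due to James [13] and to Schäffer and Sundaresan [19]; see [18, Chapter 11].

**Theorem 2.5.**

(i) *If $X$ is superreflexive, then for each $\eta>0$ there is an integer $M$ with the following property. For any $u_1,\dots,u_M$ in the unit ball, there is $1\le l<M$ such that the distance between $\operatorname{conv}\{u_1,\dots,u_l\}$ and $\operatorname{conv}\{u_{l+1},\dots,u_M\}$ is at most $\eta$.*

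(ii) *If $X$ is not superreflexive, then for all $N\ge1$ and $\eta>0$ there are $v_0,\dots,v_N$ in the unit ball such that*

$$\Big\|\sum_{j<k}v_j-\sum_{j\ge k}v_j\Big\|\ge N+1-\eta\quad\text{for }k=1,\dots,N.$$

Finally, $X_{\mathcal U}$ denotes the ultrapower of $X$ along a fixed free ultrafilter on $\mathbb N$. Each finite-dimensional subspace of $X_{\mathcal U}$ embeds linearly in $X$ with distortion arbitrarily close to $1$.

## 3. Convergence analysis

Fix $\kappa,\lambda>0$, and write $q=\kappa\lambda$ and $h=h(X)$. Our positive results use the following assumption.

**(H)** *The mapping $T$ satisfies Definition 2.1, $0<\lambda_n\le\lambda$ for all $n$, and the iterates $x_1,x_2,\dots$ of (1.2) lie in $U$.*

For $n\ge1$, set

$$r_n=\|x_n-z_{n-1}\|,\qquad m_n=\min_{1\le k\le n}r_k.$$

Since $\lambda_{n-1}(z_{n-1}-x_n)\in T(x_n)$, assumption (H) gives

$$\|x_n-\bar x\|\le q\,r_n. \tag{3.1}$$

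When $q<1$, the triangle inequality then yields

$$r_{n+1}\le\frac{\|z_n-\bar x\|}{1-q},\qquad \|x_{n+1}-\bar x\|\le\frac q{1-q}\|z_n-\bar x\|. \tag{3.2}$$

For $z_n=x_n$, this explains the condition $q<1/2$.

By (3.1), each step produces a ball that contains $\bar x$. As in cutting-plane methods, we would like to place the next center in the intersection of these balls. That intersection may miss $A_n$, but Lemma 2.3 says how much the balls must be enlarged to meet it. Suppose $qh<1$, and fix $\theta\in(qh,1)$.

**Rule (R).** Take $z_0=x_0$. For $n\ge1$, put

$$D_n=\bigcap_{k=1}^n\mathbb B_{\theta r_k}(x_k).$$

Find the smallest $i\le n$ such that $A_i\cap D_n\ne\emptyset$, and let $z_n$ be any point of that set.

The rule involves only finite-dimensional convex feasibility problems and requires no further evaluation of $T$. Choosing the smallest $i$ supplies the compactness needed in infinite dimensions. In the proofs concerning (R), $c$ is a fixed number with $h<c<\theta/q$.

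**Lemma 3.1.** *Assume (H) and $qh<\theta<1$. Then Rule (R) is applicable at every step, and for $n\ge1$,*

$$\|z_n-\bar x\|\le2m_n,\qquad \|x_{n+1}-\bar x\|\le\frac{2q}{1-q}\,m_n. \tag{3.3}$$

*Moreover, if $m_n\ge\varepsilon r_1>0$ and $A_i\cap D_n\ne\emptyset$ for some $1\le i\le n$, then*

$$n\le K_\varepsilon^{\,i},\qquad\text{where }K_\varepsilon=1+\frac2{(1-\theta)\varepsilon}. \tag{3.4}$$

**Proof.** Lemma 2.3 and (3.1) provide $u\in A_n$ with

$$\|x_k-u\|\le cq\,r_k\quad\text{for }1\le k\le n. \tag{3.5}$$

Thus $u\in A_n\cap D_n$, and the rule is applicable. For $1\le k\le n$ we have $\|z_n-\bar x\|\le(\theta+q)r_k\le2r_k$. Together with (3.2), this proves (3.3).

Now make the additional assumptions. We claim that $z_1,\dots,z_n\in A_i$. For $k\le i$ this holds because $z_k\in A_k$. For $i<k\le n$ it follows from the rule, since $D_k\supset D_n$ meets $A_i$.

All these centers lie in $\mathbb B_{r_1}(x_1)$. For $1\le k<l\le n$,

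$$\|z_l-z_k\|\ge\|z_k-x_{k+1}\|-\|z_l-x_{k+1}\|\ge(1-\theta)r_{k+1}\ge s,$$

where $s=(1-\theta)\varepsilon r_1$. The open balls of radius $s/2$ around the centers are therefore disjoint and contained in $\mathbb B_{r_1+s/2}(x_1)$. Comparing volumes in $A_i$, which contains $x_1$ and has dimension at most $i$, gives (3.4). □

**Theorem 3.2.** *Assume (H) and $\kappa\lambda h(X)<\theta<1$. Then every sequence generated by (1.2) with Rule (R) converges strongly to $\bar x$.*

**Proof.** By (3.3), it suffices to show that $m_n\to0$. Suppose instead that $r_k\ge\rho>0$ for all $k$.

Apply Lemma 2.3 to the closure $A$ of $\bigcup_nA_n$. We obtain $u\in A$ with $\|x_k-u\|\le cq\,r_k$ for every $k\ge1$. Choose $i\ge1$ and $u'\in A_i$ with $\|u-u'\|\le(\theta-cq)\rho$. Then $\|x_k-u'\|\le\theta r_k$ for all $k\ge1$, so $A_i$ meets every $D_n$. Thus (3.4) holds with $\varepsilon=\rho/r_1$ for all $n\ge i$, which is impossible. □

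The next theorem shows that the bound cannot be improved, even by coefficients chosen with full knowledge of $T$ and $\bar x$.

**Theorem 3.3.** *Suppose that $\kappa\lambda h(X)>1$. There is a mapping $T:X\rightrightarrows X$ with closed graph such that:*

(i) *$T$ satisfies Definition 2.1 with $\bar x=0$, constant $\kappa$ and $U=X$;*

(ii) *the inclusion $\lambda'(x-z)+T(x)\ni0$ has a solution $x$ for every $z\in X$ and every $\lambda'\ge\lambda$;*

(iii) *there are points $x_0$ arbitrarily close to $0$ from which every sequence satisfying (1.2), with any coefficients and any $\lambda_n\ge\lambda$, has $\inf_n\|x_n\|>0$.*

**Proof.** Choose $0<q'<q$ and a pair $Y\subset F$ with $\pi(Y,F)>1/q'$. We first show that

$$\text{for each }u\in F\text{ there is }w\in Y\text{ with }\|u-w\|\le q'\|w\|. \tag{3.6}$$

If $u\in Y$, take $w=u$. Otherwise, the projection of $F$ onto $Y$ along $u$ has norm greater than $1/q'$. Hence $\|tu-w\|<q'\|w\|$ for some $t\in\mathbb R$ and $w\in Y$. As the inequality is strict, we may assume $t\ne0$. Dividing by $|t|$ proves (3.6).

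Put $L=2+2qq'/(q-q')$. Define $T(x)=\emptyset$ for $x\notin F$, and

$$T(x)=\{y\in X:\ \|x\|\le\kappa\|y\|,\ \ d(y,Y)\le L\,d(y,F)\}\quad\text{for }x\in F.$$

The graph is closed, and (i) holds.

To prove (ii), let $z\in X$ and $s=d(z,F)$. Since $d(z-x,F)=s$ for all $x\in F$, it suffices to find $x\in F$ with

$$\|x\|\le q\|z-x\|\quad\text{and}\quad d(z-x,Y)\le Ls. \tag{3.7}$$

Choose $u\in F$ with $\|z-u\|\le2s$, and take $w$ from (3.6).

If $2qs\le(q-q')\|w\|$, set $x=u-w$. Then $z-x=w+(z-u)$, so $d(z-x,Y)\le2s$ and

$$q\|z-x\|\ge q\|w\|-2qs\ge q'\|w\|\ge\|x\|.$$

If $2qs>(q-q')\|w\|$, set $x=0$. Then

$$d(z,Y)\le\|z-u\|+\|u-w\|\le2s+q'\|w\|\le Ls.$$

In both cases (3.7) holds.

To prove (iii), take any $x_0\in F\setminus Y$. Suppose that $x_0,\dots,x_n\in x_0+Y$. Then $z_n\in x_0+Y$ as well. Since $x_{n+1}\in F$, the element $y=\lambda_n(z_n-x_{n+1})$ of $T(x_{n+1})$ lies in $F$. The definition of $T$ forces $y\in Y$, so $x_{n+1}\in x_0+Y$. By induction, $\|x_n\|\ge d(x_0,Y)>0$ for all $n$. □

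**Remark 3.4.** (a) The graph of this mapping is contained in that of $T_\kappa$. The critical value for the convergence of all sequences is therefore unchanged if $T^{-1}$ is also required to be Lipschitz continuous with constant $\kappa$.

(b) In $\ell_\infty^d$ with $d\ge3$, the obstruction is explicit. Let $v_j$ have $j$th coordinate $-1$ and all other coordinates $1$. Each point of $\operatorname{aff}\{v_1,\dots,v_d\}$ has coordinate sum $d-2$, so one of its coordinates is at least $1-2/d$. It thus lies at distance at least $2-2/d$ from some $v_j$. For $T_\kappa$ and $q\ge d/(2d-2)$, the iterates can move among the $v_j$ forever, whatever the coefficients.

We now turn to rates. In finite dimensions, the center-of-gravity idea of Levin [16] and Newman [17] gives a rule with no parameter. Its convergence ratio does not deteriorate as $q$ approaches the critical value.

**Theorem 3.5.** *Assume (H), $\dim X=d<\infty$ and $\delta:=1-\kappa\lambda h(X)>0$. For $n\ge1$, stop if $r_n=0$, in which case $x_n=\bar x$. Otherwise let $z_n$ be the centroid of*

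$$C_n=A_n\cap\bigcap_{k=1}^n\mathbb B_{r_k}(x_k).$$

*This set is a convex body in $A_n$, and as long as the method runs,*

$$\|x_{n+1}-\bar x\|\le4\,\delta^{-d-2}\,(1-1/e)^{n/d}\,\|x_0-\bar x\|.$$

**Proof.** The case $n=0$ follows from (3.2), so let $n\ge1$. Put $\beta=1-1/e$. Normalize the volume on $A_n$ so that its balls of radius $1$ have volume $1$, and set $V_n=(\operatorname{vol}C_n)^{1/\dim A_n}$.

For any $c\in(h,1/q)$, Lemma 2.3 gives a point $u\in A_n$ satisfying (3.5). Hence $C_n$ contains a ball of $A_n$ of radius $(1-cq)m_n$. It is also contained in a ball of $A_n$ of radius $m_n$. Letting $c$ decrease to $h$, we get

$$\delta m_n\le V_n\le m_n.$$

Suppose that $A_{n+1}=A_n$. Since $z_n$ lies on the boundary of $\mathbb B_{r_{n+1}}(x_{n+1})$, the set $C_{n+1}$ lies in a half-space of $A_n$ whose boundary contains $z_n$. By Grünbaum's inequality [12], a half-space whose boundary contains the centroid of a convex body holds at most the fraction $\beta$ of its volume. Thus $V_{n+1}\le\beta^{1/d}V_n$.

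If $A_{n+1}\ne A_n$, then $V_{n+1}\le m_n\le V_n/\delta$. This happens at most $d-1$ times, since $\dim A_1=1$. Consequently

$$m_n\le\delta^{-d}\beta^{(n-d)/d}r_1.$$

The estimates (3.3) remain valid because $z_n\in C_n$. We conclude by using $r_1\le\|x_0-\bar x\|/(1-q)$, $1-q\ge\delta$ and $2/\beta<4$. □

In general spaces we use a restarted form of (R). Put $\varepsilon=(1-q)/2$. A *cycle* runs (R) until the first $n\ge1$ with $r_n\le\varepsilon r_1$. The next cycle takes $x_n$ as its starting point and discards the earlier iterates.

**Theorem 3.6.** *Let $X$ be superreflexive. Assume (H) and $\kappa\lambda h(X)<\theta<1$. There is an integer $N$, depending only on $X$, $q$ and $\theta$, such that every cycle has at most $N$ steps. Each center of the restarted method therefore involves at most the last $N$ iterates, and*

$$\|x_n-\bar x\|\le\frac4{(1-q)^2}\,2^{-n/N}\,\|x_0-\bar x\|\quad\text{for all }n.$$

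**Proof.** Take $M$ from Theorem 2.5(i) for $\eta=(\theta-cq)\varepsilon$. Define $n_1=1$ and $n_{l+1}=\lfloor K_\varepsilon^{\,n_l}\rfloor+1$, and let $N=n_M$.

Suppose that a cycle, indexed from $0$, has not ended after $N$ steps. Then $r_k>\varepsilon r_1>0$ for $1\le k\le N$. By (3.5), for each $l\le M$ there is $u_l\in A_{n_l}$ with

$$\|x_k-u_l\|\le cq\,r_k\quad\text{for }1\le k\le n_l.$$

In particular, all $u_l$ lie in $\mathbb B_{r_1}(x_1)$. Theorem 2.5(i) gives $l<M$ and points

$$u\in\operatorname{conv}\{u_1,\dots,u_l\}\subset A_{n_l},\qquad v\in\operatorname{conv}\{u_{l+1},\dots,u_M\}$$

with $\|u-v\|\le\eta r_1$. For $1\le k\le n_{l+1}$, convexity gives $\|x_k-v\|\le cq\,r_k$, and hence

$$\|x_k-u\|\le cq\,r_k+(\theta-cq)\varepsilon r_1\le\theta r_k.$$

Thus $A_{n_l}$ meets $D_{n_{l+1}}$. By (3.4), $n_{l+1}\le K_\varepsilon^{\,n_l}$, a contradiction.

If a cycle starts at $x_0$ and ends at $x_n$, then (3.1) and (3.2) give

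$$\|x_n-\bar x\|\le q\varepsilon r_1\le\tfrac12\|x_0-\bar x\|.$$

By (3.2) and (3.3), the errors within that cycle are at most $2(1-q)^{-2}\|x_0-\bar x\|$. At least $n/N-1$ cycles are completed before the $n$th step of the whole method, and the estimate follows. □

Say that a rule for choosing the coefficients has a *uniform rate* for a mapping if there are numbers $\omega_n\to0$ such that $\|x_n-\bar x\|\le\omega_n\|x_0-\bar x\|$ for all the sequences it generates. To see that superreflexivity is needed for this, call points $v_0,\dots,v_N$ of a unit ball a *chain of length $N$* if

$$d\big(v_k,\operatorname{aff}\{v_0,\dots,v_{k-1}\}\big)=2\quad\text{for }k=1,\dots,N.$$

This notion is close to the convexity conditions studied in [2].

**Lemma 3.7.** *Let $1/2<q<1$ and $\lambda_n=\lambda$ for all $n$. If $X_{\mathcal U}$ contains chains of every length, then no rule has a uniform rate for $T_\kappa$.*

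**Proof.** Given a chain $v_0,\dots,v_N$, choose a linear map $S$ from its span into $X$ with $\|v\|/(2q)\le\|Sv\|\le\|v\|$. Set $x_k=Sv_k$. For $1\le k\le N$ and every $z\in A_{k-1}$,

$$\|x_k\|\le1\le q\|z-x_k\|.$$

Hence $x_0,\dots,x_N$ satisfy (1.2) for $T_\kappa$, whatever the coefficients. The sequence can be continued because $T_\kappa(0)=X$. Since $\|x_0\|\le1$ and $\|x_N\|\ge\|x_N-x_0\|-1\ge1/q-1$, a uniform rate would have $\omega_N\ge1/q-1$ for every $N$. □

**Corollary 3.8.** *Let $1/2<\kappa\lambda<1/h(X)$ and $\lambda_n=\lambda$ for all $n$. Some rule has a uniform rate, common to all mappings satisfying Definition 2.1 with constant $\kappa$ and $U=X$, if and only if $X$ is superreflexive.*

**Proof.** Sufficiency is Theorem 3.6. If $X$ is not superreflexive, then for every $N$ the unit ball of $X_{\mathcal U}$ contains points satisfying the inequalities of Theorem 2.5(ii) with $\eta=0$. A norming functional of the $k$th signed sum equals $1$ at $v_0,\dots,v_{k-1}$, and hence on their affine hull. It equals $-1$ at $v_k$. These points form a chain, and Lemma 3.7 applies. □

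We do not know whether coefficients prescribed in advance can always reach the critical value. They do pass $1/2$ whenever an adaptive rule does so at a uniform rate, and equal weights suffice.

**Proposition 3.9.** *Let $X$ be superreflexive with $h(X)<2$. There are an integer $m$ and a number $q_0>1/2$, depending only on $X$, with the following property. If (H) holds, $\kappa\lambda\le q_0$ and*

$$z_n=\frac1m(x_n+\dots+x_{n-m+1}),\qquad\text{where }x_j:=x_0\text{ for }j<0,$$

*then $x_n$ converges to $\bar x$ at a linear rate depending only on $X$.*

**Proof.** Take $\bar x=0$. Theorem 3.6 and Lemma 3.7, applied with any $q\in(1/2,1/h)$, show that $X_{\mathcal U}$ has no chain of some length $m$.

We claim that there is $\eta\in(0,1/4)$ with the following property. If $x_{1-m},\dots,x_0$ are arbitrary points of the unit ball and

$$\|x_k\|\le(\tfrac12+\eta)\|x_k-z_{k-1}\|\quad\text{for }1\le k\le2m, \tag{3.8}$$

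then $\|x_k\|\le1-\eta$ for $m<k\le2m$.

Suppose not. Counterexamples with $\eta\to0$ are uniformly bounded, since (3.8) gives $\|x_k\|\le3\|z_{k-1}\|$. They define points of $X_{\mathcal U}$ that satisfy (3.8) with $\eta=0$ and have $\|x_l\|\ge1$ for some $m<l\le2m$.

For these points $\|x_k\|\le\|z_{k-1}\|$, so each norm with $k\ge1$ is at most the mean of the preceding $m$ norms. Thus all the norms are at most $1$. Working backwards from $l$, we obtain $\|x_k\|=1$ for all $k\le l$.

By (3.8), $\|x_k-z_{k-1}\|=2$ for $1\le k\le m$. A norming functional of this difference equals $1$ at $x_k$ and $-1$ at each of $x_{k-m},\dots,x_{k-1}$. Hence $x_0,\dots,x_m$ is a chain. This contradiction proves the claim.

Set $q_0=1/2+\eta$. By homogeneity, the largest norm among $m$ consecutive iterates is multiplied by at most $1-\eta$ every $2m$ steps. The intermediate iterates are controlled by $\|x_k\|\le3\|z_{k-1}\|$. □

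## 4. The perturbed algorithm

Following [10, Section 4], we now allow errors $e_n$ and replace $T$ by approximations $T_n$:

$$\lambda_n(x_{n+1}-e_n-z_n)+T_n(x_{n+1}-e_n)\ni0,\qquad z_n\in A_n. \tag{4.1}$$

We assume that there are numbers $\delta_n\ge0$ such that

$$d(0,T(x))\le d(0,T_n(x))+\delta_n\quad\text{for all }x\in U. \tag{4.2}$$

For $\delta_n\to0$, this is one half of the uniform Wijsman condition of [10]. We also assume that tolerances $\varepsilon_n\to0$ are known, with

$$2\|e_n\|+\kappa\delta_n\le q\,\varepsilon_{n+1}. \tag{4.3}$$

No summability is required, and the admissible range is the same as for the exact method.

**Theorem 4.1.** *Let $T$ satisfy Definition 2.1, let $0<\lambda_n\le\lambda$ and $\kappa\lambda h(X)<\theta<1$, and assume (4.2) and (4.3) with $\varepsilon_n\to0$. Choose the centers by Rule (R), with $r_k$ replaced by $\tilde r_k=r_k+\varepsilon_k$. If $x_{n+1}-e_n\in U$ for all $n$, then the rule is applicable at every step, and the sequence generated by (4.1) converges strongly to $\bar x$.*

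**Proof.** By (2.1), (4.1) and (4.2),

$$\|x_{n+1}-e_n-\bar x\|\le q\|x_{n+1}-e_n-z_n\|+\kappa\delta_n.$$

Since $q<1$, condition (4.3) gives $\|x_k-\bar x\|\le q\tilde r_k$ for every $k\ge1$. As in Lemma 3.1, the rule is applicable, and

$$\|z_n-\bar x\|\le2\min_{1\le k\le n}\tilde r_k,\qquad \|x_{n+1}-\bar x\|\le\frac q{1-q}\big(\|z_n-\bar x\|+\varepsilon_{n+1}\big).$$

It remains to prove that $\inf_k\tilde r_k=0$.

Suppose that $\tilde r_k\ge\rho>0$ for all $k$. The argument of Theorem 3.2, with $\tilde r_k$ in place of $r_k$, gives an index $i$ such that $A_i$ meets every $D_n$. All centers $z_n$ with $n\ge1$ then lie in the compact set $A_i\cap D_1$. On the other hand, for all sufficiently large $k$ and all $l>k$,

$$\|z_l-z_k\|\ge r_{k+1}-\theta\tilde r_{k+1}=(1-\theta)\tilde r_{k+1}-\varepsilon_{k+1}\ge\tfrac12(1-\theta)\rho.$$

This contradicts compactness. □

## References

[1] F. Alvarez, H. Attouch, An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping, Set-Valued Anal. 9 (2001) 3–11.

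[2] D. Amir, C. Franchetti, The radius ratio and convexity properties in normed linear spaces, Trans. Amer. Math. Soc. 282 (1984) 275–291.

[3] D.G. Anderson, Iterative procedures for nonlinear integral equations, J. ACM 12 (1965) 547–560.

[4] F.J. Aragón Artacho, A.L. Dontchev, M.H. Geoffroy, Convergence of the proximal point method for metrically regular mappings, ESAIM Proc. 17 (2007) 1–8.

[5] F. Bohnenblust, Convex regions and projections in Minkowski spaces, Ann. of Math. 39 (1938) 301–308.

[6] M. Bravo, R. Cominetti, J. Lee, Minimax-optimal Halpern iterations for Lipschitz maps, arXiv:2601.15996, 2026.

[7] P.L. Combettes, T. Pennanen, Proximal methods for cohypomonotone operators, SIAM J. Control Optim. 43 (2004) 731–742.

[8] B. Evens, P. Pas, P. Latafat, P. Patrinos, Convergence of the preconditioned proximal point method and Douglas–Rachford splitting in the absence of monotonicity, arXiv:2305.03605, 2023.

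[9] C. Franchetti, The norm of the minimal projection onto hyperplanes in $L^p[0,1]$ and the radial constant, Boll. Un. Mat. Ital. B (7) 4 (1990) 803–821.

[10] M.H. Geoffroy, An inertial proximal scheme for nonmonotone mappings, J. Math. Anal. Appl. 350 (2009) 147–156.

[11] B. Grünbaum, Some applications of expansion constants, Pacific J. Math. 10 (1960) 193–201.

[12] B. Grünbaum, Partitions of mass-distributions and of convex bodies by hyperplanes, Pacific J. Math. 10 (1960) 1257–1261.

[13] R.C. James, Some self-dual properties of normed linear spaces, in: Symposium on Infinite-Dimensional Topology, Ann. of Math. Stud., vol. 69, Princeton Univ. Press, 1972, pp. 159–175.

[14] Z. Jia, Y. Shehu, Y. Yao, Anderson acceleration of the proximal point method: the exact adaptive minimax, a spectral phase transition, and optimal safeguarding, arXiv:2607.24643, 2026.

[15] S. Kakutani, Some characterizations of Euclidean space, Jpn. J. Math. 16 (1939) 93–97.

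[16] A.Yu. Levin, On an algorithm for the minimization of convex functions, Soviet Math. Dokl. 6 (1965) 286–290.

[17] D.J. Newman, Location of the maximum on unimodal surfaces, J. ACM 12 (1965) 395–398.

[18] G. Pisier, Martingales in Banach Spaces, Cambridge Univ. Press, Cambridge, 2016.

[19] J.J. Schäffer, K. Sundaresan, Reflexivity and the girth of spheres, Math. Ann. 184 (1970) 163–168.
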